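\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\A{\mathcal{A}}
\newcommand{\rep}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A sharp residual threshold for solving some non monotone schemes
for Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Warin's semi-Lagrangian scheme for stationary Hamilton-Jacobi-Bellman equations uses
truncated Gauss Lobatto Legendre interpolation of degree at least two. For a time step $h$
and a mesh size $h^q$, $q>2$, he solves the discrete equations up to a residual
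$O(h^{q-2})$. We show that an exact solution exists, and we find how small the residual can
be made efficiently. Fix the dimension, the degree and a rational $q>2$, and take as input
a finite control set and periodic Lipschitz coefficients. Then a residual $Ch^{q-1}$ is
reached in polynomial time, while reaching $ch^{q-1}$ is PPAD-complete for a small constant
$c$. Unless all of PPAD is solvable in polynomial time, the exponent can be improved by
exactly one.
\end{abstract}

\noindent{\bf Keywords:} Hamilton-Jacobi-Bellman equations, semi-Lagrangian schemes,
computational complexity.
\vspace{2mm}

\noindent{\bf MSC2020:} 49L20, 65N22, 68Q17.

\section*{Introduction}

We consider the Hamilton-Jacobi-Bellman (HJB) equation of a discounted stochastic control
problem,
\begin{equation}\label{hjb}
\sup_{\alpha\in\A}\Big\{-\tfrac12\,{\rm tr}[\sigma^\alpha\sigma^{\alpha t}D^2u]
-b^\alpha\cdot Du+c^\alpha u-f^\alpha\Big\}=0\quad\mbox{in }\R^N,
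\end{equation}
and an approximation of it on a grid,
\begin{equation}\label{scheme}
S(h,x,u_h(x),[u_h]_x)=0 .
\end{equation}
Monotone, stable and consistent schemes converge to the viscosity solution \cite{BS91}, and
error bounds are available \cite{BJ02,BJ05}. For the semi-Lagrangian scheme with linear
interpolation \cite{CF95}, \eqref{scheme} is also easy to solve, since it is the fixed point
equation of a contraction.

High order interpolation \cite{DJ13,War16} destroys both monotonicity and the contraction
property, and the resolution of \eqref{scheme} becomes a question in itself. Bokanowski et
al.\ \cite{BFF15} prove that value iteration for $\epsilon$-monotone first order schemes
approaches the viscosity solution, without solving the discrete equation exactly. The recent
convergence criterion of Basti and Camilli \cite{BC26} takes the existence of a discrete
solution as a hypothesis.

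Warin \cite{War19} builds inexact resolution into the theory. He asks only for
\begin{equation}\label{relaxed}
|S(h,x,u_h(x),[u_h]_x)|\le Ch^r
\end{equation}
on the grid. His error bound contains a term $h^{\min(p,r)}$, where $h^p$ measures the
defect of monotonicity. His main example is the semi-Lagrangian scheme with truncated Gauss
Lobatto Legendre (GLL) interpolation and mesh size $\Delta x=h^q$, $q>2$. There $p=q-1$,
and he obtains $r=q-2$ by fixed point iteration.

We ask how far this value of $r$ can be improved. Existence is not the obstacle: a standard
fixed point argument, of the kind used for flux corrected schemes \cite{BJK16}, gives an
exact solution. The obstacle is the cost of computing one. We prove that $r=q-1$ is reached
in polynomial time, and that any larger exponent, or even the same exponent with a small
constant, gives a PPAD-complete problem. PPAD \cite{Pap94} is the complexity class of
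approximate Brouwer fixed points and of Nash equilibria \cite{DGP09}, and its complete
problems are believed to have no polynomial algorithm.

The result holds for every degree $M\ge2$, every rational $q>2$ and every fixed dimension,
including $N=1$. It is a worst case statement: the control set and the periodic, uniformly
Lipschitz coefficients are part of the input. We know of no earlier lower bound on the
cost of \eqref{relaxed} for such a scheme.

The first section states the result and proves its easy parts. The second contains the lower
bound. It starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and
Melissourgos \cite{DFHM22} and passes, as they do, to threshold games, which are due to
Papadimitriou and Peng \cite{PP21}. Enforcing a gate by feedback is a usual device in this
area \cite{DGP09}. Our contribution is to make the scheme simulate such gates in spite of
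the residual.

\section{Main result}

We write $|g|_0$ for the supremum of $|g|$, $[g]_1$ for the Lipschitz constant of $g$, and
$|g|_1=|g|_0+[g]_1$. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and
$e=(1,0,\dots,0)$. The dimension $N\ge1$ and the degree $M\ge2$ are fixed.

\begin{assumption}\label{A1}
The $\sigma^\alpha$ are $N\times P$ matrices. There are $\lambda,K>0$ such that for all
$\alpha$, $\lambda\le c^\alpha\le 1/h$ and
$|\sigma^\alpha|_1+|b^\alpha|_1+|f^\alpha|_1\le K$.
\end{assumption}

Let $0=\xi_0<\dots<\xi_M=1$ be the GLL points of $[0,1]$. The interior ones are the critical
points of the shifted Legendre polynomial of degree $M$. Let $\ell_0,\dots,\ell_M$ be the
Lagrange basis on these points. The meshes are the cubes $\Delta x(i+[0,1)^N)$, $i\in\Z^N$.
The nodes of such a mesh are the points of $\Delta x(i+\{\xi_0,\dots,\xi_M\}^N)$, and
$X_{\Delta x}$ is the set of all nodes. For a function $U$ on $X_{\Delta x}$, let $IU$ be
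its tensor Lagrange interpolant on each mesh. The truncated interpolant is
\[
\hat IU=\max\big(\underline U,\min(IU,\overline U)\big),
\]
where $\underline U$ and $\overline U$ are the extreme values of $U$ on the nodes of the mesh.

\begin{lemma}\label{interp}
The following hold with $C=C(N,M)$.
\begin{itemize}
\item[(a)] $\hat IU=U$ at the nodes. The operator $\hat I$ reproduces affine functions, and
commutes with adding a constant and with multiplying by a positive constant.
\item[(b)] On a mesh, $|\hat IU-\hat IU'|\le C\max|U-U'|$ and
$[\hat IU]_1\le C\max|U|/\Delta x$, the maxima being over its nodes.
\item[(c)] $\xi_1+\xi_{M-1}=1$, and for small $\theta>0$,
\[
\theta/C\le-\ell_0(\xi_1+\theta)\le C\theta,\qquad
0<1-\ell_1(\xi_1+\theta)\le C\theta^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Points (a) and (b) follow from the definition, since $\min$ and $\max$ are nonexpansive. The
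GLL points are symmetric. The smallest root of $\ell_0$ is $\xi_1$, it is simple, and
$\ell_0(0)=1$, so $\ell_0'(\xi_1)<0$. Let $\Pi(t)=\prod_j(t-\xi_j)$. By Legendre's equation,
$\Pi'$ is a multiple of the shifted Legendre polynomial. Hence
$\ell_1'(\xi_1)=\Pi''(\xi_1)/(2\Pi'(\xi_1))=0$. Since $\ell_1$ has only real roots,
$\log\ell_1$ is strictly concave on $(0,\xi_2)$, so $\xi_1$ is a strict local maximum.
\end{proof}

The semi-Lagrangian operator of \cite{War19} is, for $x\in X_{\Delta x}$,
\begin{equation}\label{T}
TU(x)=\inf_{\alpha\in\A}\Big\{\frac{1-hc^\alpha(x)}{2P}\sum_{i=1}^P\sum_\pm
\hat IU\big(x+hb^\alpha(x)\pm\sqrt{hP}\,\sigma_i^\alpha(x)\big)+hf^\alpha(x)\Big\},
\end{equation}
where $\sigma_i^\alpha$ is the $i$-th column of $\sigma^\alpha$. The scheme is
$S=(U-TU)/h$.\footnote{The formula displayed for $\hat S$ in \cite{War19} counts the
discount twice. We follow the operator $T$ iterated there, which is the one consistent with
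\eqref{hjb}.}

\begin{definition}
An $\epsilon(\rho)$ solution is a bounded function $U$ on $X_{\Delta x}$ with
$|U-TU|\le\rho h$ at every node.
\end{definition}

\begin{proposition}\label{exist}
Under Assumption \ref{A1}, $T$ has a fixed point with $|U|_0\le K/\lambda$.
\end{proposition}
\begin{proof}
The set $\{U:|U|_0\le K/\lambda\}$ is convex, and compact for pointwise convergence. It is
stable under $T$, because the truncation gives $|\hat IU|_0\le|U|_0$. By Lemma \ref{interp},
each $TU(x)$ is a Lipschitz function of finitely many values of $U$. The Schauder-Tychonoff
theorem applies.
\end{proof}

\begin{remark}
The finite difference scheme of \cite{War19} reads
\[
U(x)=\inf_\alpha\frac1{1+h^2c^\alpha(x)}\Big(\sum_zp^\alpha(x,x+z)\,\hat IU(x+z)
+h^2f^\alpha(x)\Big),
\]
with probability weights $p^\alpha$ and bounded steps $z$. The same proof shows that it has
an exact solution on $\R^N$. Our lower bound concerns only \eqref{T}.
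\end{remark}

We now define the computational problem. Fix a rational $q>2$.

\begin{definition}\label{instance}
An instance consists of
\begin{itemize}
\item a step $h$ such that $\sqrt h$ and $\Delta x=h^q$ are negative powers of $2$;
\item a finite set $\A$, with $P=1$ and $c^\alpha=1$;
\item continuous $\Z^N$-periodic coefficients $\sigma^\alpha,b^\alpha,f^\alpha$, multilinear
on each mesh and listed by their rational values at the vertices, each with
$|\cdot|_0\le\frac12$ and $[\cdot]_1\le\frac12$.
\end{itemize}
For fixed positive rationals $\kappa,r$, the problem ${\rm Solve}(\kappa,r)$ is to find a
$\Z^N$-periodic rational $\epsilon(\kappa h^r)$ solution of a given instance.
\end{definition}

These data satisfy the assumptions of \cite{War19} on the equation with $\lambda=1$ and
$K=3$, including the condition $\lambda>\frac12[\sigma^\alpha]_1^2+[b^\alpha]_1$. An
instance has size at least $|\A|\Delta x^{-N}$, so a polynomial algorithm may spend any
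fixed power of the number of nodes and controls.

We use two known results. The first is \cite[Section 2]{EY10}, and the second is
\cite[Theorem 2.1]{DFHM22}.

\begin{lemma}\label{EY}
Consider a family of maps $F$ from a rational box to itself. Suppose that $F$ is rational
and computable in polynomial time at rational points, and has a Lipschitz constant of
polynomial bit size. Given a rational $\varepsilon>0$, finding $x$ with
$\|F(x)-x\|\le\varepsilon$ is in PPAD.
\end{lemma}

\begin{lemma}\label{pure}
The following problem is PPAD-complete. We are given finitely many variables and gates, each
variable being the output of exactly one gate. We must give the variables values in
$\{0,1,\perp\}$ which satisfy all the gates. There are two types of gate.
\begin{itemize}
\item NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and $0$ if
some input is $1$.
\item PURIFY has one input and two outputs. At least one output is in $\{0,1\}$, and if the
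input is in $\{0,1\}$ both outputs equal it.
\end{itemize}
\end{lemma}

\begin{definition}
A threshold game is a finite set of players $v$, each with two predecessors $v',v''$
(possibly equal) and a threshold $t_v\in\{\frac12,\frac32\}$. An equilibrium is a family
$x_v\in[0,1]$ such that
\[
x_{v'}+x_{v''}>t_v+\tfrac1{10}\ \Rightarrow\ x_v\le\tfrac1{10},\qquad
x_{v'}+x_{v''}<t_v-\tfrac1{10}\ \Rightarrow\ x_v\ge\tfrac9{10}.
\]
\end{definition}

This is a slight variant of the games in \cite{PP21,DFHM22}, so we check that it is hard.

\begin{lemma}\label{game}
Finding an equilibrium of a threshold game is PPAD-hard.
\end{lemma}
\begin{proof}
Read $[0,\frac1{10}]$ as $0$, $[\frac9{10},1]$ as $1$, and other values as $\perp$. A player
with threshold $\frac12$ is a NOR gate, and a negation if $v'=v''$. For a PURIFY gate take
two players with thresholds $\frac12$ and $\frac32$, all of whose predecessors are the input,
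and negate both. Twice the input cannot be within $\frac1{10}$ of both thresholds, so one
output is in $\{0,1\}$. An input in $\{0,1\}$ is copied to both outputs. Lemma \ref{pure}
concludes.
\end{proof}

The next proposition is proved in Section \ref{hard}.

\begin{proposition}\label{reduction}
There is $\kappa_0=\kappa_0(N,M)>0$ with the following property. For any fixed $h_0>0$, a
threshold game can be turned in polynomial time into an instance with $h\le h_0$. From any
periodic rational $\epsilon(\kappa_0h^{q-1})$ solution of this instance, an equilibrium can
be computed in polynomial time.
\end{proposition}

\begin{theorem}\label{main}
Let $N\ge1$, $M\ge2$, and let $q>2$ be rational.
\begin{itemize}
\item[(i)] ${\rm Solve}(\kappa,r)$ is solvable in polynomial time if $r<q-1$, or if $r=q-1$
and $\kappa\ge4\sqrt N$.
\item[(ii)] ${\rm Solve}(\kappa,r)$ is PPAD-complete if $r>q-1$, or if $r=q-1$ and
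$\kappa\le\kappa_0$.
\end{itemize}
\end{theorem}
\begin{proof}
The points at which \eqref{T} evaluates $\hat IU$ have coordinates in a fixed number field,
so their meshes can be found in polynomial time. Round the interpolation weights and the
values $f^\alpha(x)$ to rationals, keeping the latter in $[-\frac12,\frac12]$. Thanks to the
truncation, this gives a map $\tilde T$ of the box of periodic functions with
$|U|_0\le\frac12$ into itself. It is uniformly Lipschitz, and polynomially many digits ensure
$|\tilde T-T|\le\kappa h^{r+1}/2$ on the box. By Lemma \ref{EY}, ${\rm Solve}(\kappa,r)$ is
in PPAD. Point (ii) now follows from Lemma \ref{game} and Proposition \ref{reduction}, with
$h_0$ such that $\kappa h^r\le\kappa_0h^{q-1}$ for $h\le h_0$.

For (i), let $T_0$ be the operator \eqref{T} without interpolation, acting on functions on
$\R^N$. It is a contraction of ratio $1-h$. The Cauchy-Schwarz inequality on the two signs
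gives
\[
[T_0v]_1\le(1-h)\big((1+\tfrac h2)^2+\tfrac h4\big)^{1/2}[v]_1+\tfrac h2
\le(1-\tfrac{3h}8)[v]_1+\tfrac h2 .
\]
So its fixed point $v_h$ satisfies $[v_h]_1\le\frac43$.

On the uniform grid of step $h\Delta x/(8N)$, let $T_1$ be \eqref{T} with $\hat I$ replaced
by evaluation at a nearest grid point. It is also a contraction of ratio $1-h$, and
$|T_1v_h-v_h|\le h\Delta x/12$. After $O(h^{-1}\log(1/h))$ iterations of $T_1$, rounded to
precision $h\Delta x/4$, we know $v_h$ within $\Delta x/2$ on this grid. This gives in
polynomial time a periodic rational $U$ with $|U-v_h|\le\Delta x$ on $X_{\Delta x}$. By the
truncation, $|\hat IU-v_h|_0\le(1+\frac43\sqrt N)\Delta x$. Hence
\[
|TU-U|\le|TU-T_0v_h|+|v_h-U|\le4\sqrt N\,\Delta x ,
\]
and $U$ is an $\epsilon(4\sqrt Nh^{q-1})$ solution.

When $r<q-1$, this leaves out finitely many values of $h$. For these the number of unknowns
is bounded, and we find an approximate fixed point of $\tilde T$ by searching a fixed finite
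net of the box.
\end{proof}

\begin{remark}
For $M=1$, $T$ is a contraction and ${\rm Solve}(\kappa,r)$ is polynomial for all
$\kappa,r$. The threshold is thus due to the high order interpolation. It lies exactly at
the exponent $p=q-1$ of the defect of monotonicity, and it is reached by an algorithm that
never evaluates $\hat I$.
\end{remark}

\begin{remark}
The theorem is about the residual, not about the distance to the solution of \eqref{hjb}. In
the hard instances $\sigma^\alpha$ and $b^\alpha$ do not depend on $x$, and the number of
controls grows polynomially in $1/h$. We claim nothing for a bounded number of controls, or
for one fixed equation as $h\to0$.
\end{remark}

\section{Some hard instances}\label{hard}

A residual of order $h^{q-1}$ allows an error of order $\Delta x$ at each step, and these
errors can add up to order $\Delta x/h$. This is far more than a Lipschitz coefficient varies
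over one mesh, so grid scale information written in the data can be lost. We use instead a
kink that the equation itself creates. The errors can move it but cannot flatten it. We first
make the scheme run an arbitrary network of local rules near this kink, and then design a
network that plays the game.

\subsection{Networks inside the scheme}

From now on $\hat I$ acts on the unit grid $X=X_1$.

\begin{definition}
Let $D,L\ge1$ be integers. A network of type $(D,L)$ has sites $0,\dots,n$, with levels
$d(0)=0$ and $d(k)\in\{1,\dots,D\}$ for $k\ge1$. Site $0$ has no rule, and every other site
has at most four. A rule of site $k$ is an expression
\begin{equation}\label{rule}
\gamma+\tfrac12\big[\hat IY_i(y+se)+\hat IY_j(y+s'e)\big],
\end{equation}
where $\gamma\in[-L,L]$ and $s,s'\in[0,L]$ are rational and $\min(d(i),d(j))<d(k)$.

Put $Q=2^{D+8}L$. Functions $Y_0,\dots,Y_n$ on $X$ form a $\delta$-state with centre
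$p\in\R$ if, for every $k$, $|Y_k(y)|\le Q$ when $\|y-pe\|\le2L+1$, and
\begin{equation}\label{state}
\big|Y_k(y)-\min\{-|y_1-p|,\ \mbox{the rules of site $k$ at $y$}\}\big|\le4\delta
\quad\mbox{when }\|y-pe\|\le L .
\end{equation}
\end{definition}

\begin{proposition}\label{embed}
Fix $D$, $L$, $\delta\in(0,\frac14]$ and $h_0>0$, and put $\nu=1/(8N)$. From a network of
type $(D,L)$ one can compute in polynomial time an instance with $h\le h_0$, and points
$z_0,\dots,z_n\in\Z^N$, with the following property. For every periodic
$\epsilon(\nu\delta h^{q-1})$ solution $U$, there are $H^*\in\R$ and $|p|\le1/h$ such that
\[
Y_k(y)=\frac{U(\Delta x(z_k+y))}{\nu\Delta x}-H^*,\qquad 0\le k\le n,
\]
is a $\delta$-state with centre $p$.
\end{proposition}

\begin{proof}
{\it The instance.}
Let $\Lambda$ be the least power of $2$ with $\Lambda\ge Q$, and put
\[
w=\Lambda/h,\qquad W=64w,\qquad H=40w,\qquad z_k=(k+\tfrac12)We .
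\]
We take the largest admissible $h$ for which $h$ and $(n+1)h^{q-2}$ are below a small
constant, which depends only on the fixed parameters. Since $q>2$, $1/h$ is polynomial in
$n$. The number $Z=1/\Delta x$ is then a multiple of $W$, and $Z\ge(n+1)W$.

We work on the torus $\R^N/Z\Z^N$, where $|z_m|$ and $\|z\|$ denote distances to $0$. Let
$\rep z$ be the representative of $z$ modulo $We$ in $[-W/2,W/2)\times[-Z/2,Z/2)^{N-1}$. A
control is described by two displacements $s^\pm\in\R^N$ and a cost $g$, through
\[
b=\frac{\Delta x(s^++s^-)}{2h},\qquad
\sigma=\frac{\Delta x(s^+-s^-)}{2\sqrt h},\qquad
f(x)=\frac{\nu\Delta x}h\,g\Big(\frac x{\Delta x}\Big).
\]
There are three kinds of control.
\begin{itemize}
\item The {\it stop}: $s^\pm=0$ and $g=h\phi$, where $\phi(z)=4\sum_m|z_m|$.
\item The {\it jumps}: $s^\pm=t-z_k$ and $g=H-\tau t_1$. Here $0\le k\le n$, $\tau=\pm1$,
and $t\in w^{-2}\Z^N$ with $\|t\|\le2w$.
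\item One {\it rule control} for each rule \eqref{rule} of each site $k$:
\[
s^+=z_i-z_k+se,\qquad s^-=z_j-z_k+s'e,\qquad g=\gamma+hH+\pi_k,
\]
with the penalty $\pi_k(z)=\sum_m\max(h|(z-z_k)_m|-1,0)$.
\end{itemize}
There are polynomially many controls, and their costs are affine on each mesh. We have
$[f]_1\le4\sqrt N\nu\le\frac12$ and $|f|_0\le2N\nu+42\Lambda h^{q-2}\le\frac12$. The
constants $b$ and $\sigma$ are $O((n+1)\Lambda h^{q-2})$. So this is an instance.

Put $V(y)=U(\Delta x\,y)/(\nu\Delta x)$. The hypothesis on $U$ says that at every node
\[
|V(y)-\min_\alpha J_\alpha(y)|\le\delta,\qquad
J_\alpha(y)=\tfrac{1-h}2\big[\hat IV(y+s^+)+\hat IV(y+s^-)\big]+g(y).
\]
We call $y+s^\pm$ the feet of the control, and call a control optimal at $y$ if it attains
the minimum. The stop gives $V\le\phi+\delta/h$ everywhere, and
\begin{equation}\label{stop}
V(y)\ge\phi(y)-\delta/h\quad\mbox{if the stop is optimal at }y .
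\end{equation}

\medskip\noindent
{\it Step 1: $V\ge\beta-\delta/h$, where $\beta(z)=\min(4\|\rep z\|,20w)$.}
Let $m=\min(V-\beta)$ be attained at $y$. If the stop is optimal at $y$, we use \eqref{stop}
and $\phi\ge\beta$. If a jump is optimal, then $V\ge m$ gives
\[
20w+m\ge V(y)\ge(1-h)m+38w-\delta .
\]
If a rule control is optimal, the nodes of the meshes of its feet are within $L+1$ of $y$
modulo $We$. By the truncation,
\[
V(y)\ge(1-h)\big(V(y)-4(L+1)\big)+40\Lambda-L-\delta ,
\]
while $hV(y)\le hm+20\Lambda$. In each case $hm\ge-\delta$.

\medskip\noindent
{\it Step 2: the jumps create the same kink at all sites.}
On the set $\{\|\rep z\|\le4w\}$ define, for $\tau=\pm1$,
\[
\Phi_\tau(z)=(1-h)\hat IV(z)-\tau\rep z_1,\qquad \mu_\tau=\inf\Phi_\tau .
\]
For small $h$, Step 1 gives $\Phi_\tau(z)\ge2\|\rep z\|-2\delta/h$. Also
$\Phi_\tau(0)\le\delta/h$. So $|\mu_\tau|\le2\delta/h$. Choose $z$ with
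$\Phi_\tau(z)\le\mu_\tau+\delta/2$. Then $\|\rep z\|\le2\delta/h$ and
$|\hat IV(z)|\le6\delta/h$.

We claim that $\|z\|\le2\delta/h$. If not, $\|z\|\ge W-2\delta/h$. Take a node $y$ of the
mesh of $z$ with $V(y)\le\hat IV(z)<w$. The stop is not optimal at $y$, by \eqref{stop}.
Neither is a jump, whose value is at least $38w-\delta/h$. So a rule control is optimal, and
one of its feet $z'$ satisfies
\[
(1-h)\hat IV(z')\le V(y)+\delta+L-40\Lambda\le(1-h)\hat IV(z)+7\delta+L-40\Lambda .
\]
Since $\|\rep{z'}-\rep z\|\le L+1$, we get $\Phi_\tau(z')<\mu_\tau$. This contradiction
proves the claim.

Put $H^*=H+\frac12(\mu_1+\mu_{-1})$ and $p=\frac12(\mu_{-1}-\mu_1)$. Both $|H^*-H|$ and
$|p|$ are at most $2\delta/h$. For a node $y$ write $\bar y=\rep{y-z_0}$, and suppose that
$\|\bar y\|\le w$. The jump with parameters $(k,\tau,t)$ has the value
\begin{equation}\label{jumplow}
J(y)=H+\tau\bar y_1+\Phi_\tau(y+t-z_k)\ge H+\tau\bar y_1+\mu_\tau\ge H^*-|\bar y_1-p| .
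\end{equation}
If $y=z_k+\bar y$, its foot is $\bar y+t$. By the claim we can choose $t$ so that this foot
lies in the mesh of $z$, within $2w^{-2}$ of $z$. On this mesh $|V|\le Cw$, so Lemma
\ref{interp}(b) gives $\Phi_\tau(\bar y+t)\le\mu_\tau+\delta$ for small $h$. Hence
\begin{equation}\label{jumpup}
\min_{\rm jumps}J(z_k+\bar y)\le H^*-|\bar y_1-p|+\delta,\qquad 0\le k\le n .
\end{equation}

\medskip\noindent
{\it Step 3: a lower bound near the kink.}
Let $\psi_k=2^{D+1}-2^{D+1-d(k)}$. The condition on the levels gives
$\psi_k-\frac12(\psi_i+\psi_j)\ge1$ for every rule of site $k$. Put $\psi(y)=\psi_k$ if
$kW\le y_1<(k+1)W$ with $0\le k\le n$, and $\psi(y)=0$ elsewhere. We claim that
\[
V(y)\ge B(y):=H^*-1-30\|\bar y-pe\|-80L\,\psi(y).
\]
Suppose that $V-B$ has a negative minimum at $y$. If $\|\bar y\|\ge w$, then
\[
B(y)+\delta/h\le41w-30\|\bar y\|\le\min\big(4(32w-\|\bar y\|),20w\big)\le\beta(y),
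\]
which contradicts Step 1. So $\|\bar y\|<w$, and $\phi(y)\ge124w$. By \eqref{stop} and
\eqref{jumplow}, neither the stop nor a jump is optimal at $y$. Hence a rule control of some
site $k$ is optimal.

Let $\psi^\pm$ be the values of $\psi$ at its feet. By the minimality of $V-B$ at $y$, we
have $V\ge V(y)-60L+80L(\psi(y)-\psi^\pm)$ on the nodes of their meshes. Using the
truncation and $hV(y)\le hH+2\delta$, we obtain
\[
(1-h)\Big[80L\Big(\psi(y)-\frac{\psi^++\psi^-}2\Big)-60L\Big]+\pi_k(y)\le L+3\delta .
\]
If $y=z_k+\bar y$, the bracket is at least $20L$. Otherwise $\pi_k(y)\ge63\Lambda-1$ and the
bracket is at least $-\Lambda$. Both cases are impossible, which proves the claim. In
particular
\begin{equation}\label{low}
V(y)\ge H^*-Q\quad\mbox{whenever }\|\bar y-pe\|\le2L+1 .
\end{equation}

\medskip\noindent
{\it Step 4: conclusion.}
Let $y=z_k+\bar y$ with $0\le k\le n$ and $\|\bar y-pe\|\le2L+1$. Then $\|\bar y\|\le1/h$,
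and \eqref{jumpup} and \eqref{low} give $-Q\le Y_k(\bar y)\le2\delta$.

Suppose now that $\|\bar y-pe\|\le L$. The stop is not optimal, by \eqref{stop}. By
\eqref{low}, a rule control of another site has value at least
\[
(1-h)(H^*-Q)+hH-L+63\Lambda-1>H^*+\delta ,
\]
so it is not optimal either. For a rule control of site $k$ we have $\pi_k(y)=0$, and
$J(y)-H^*$ differs from the rule \eqref{rule} at $\bar y$ by at most
$h|H-H^*|+hQ\le3\delta$. Together with \eqref{jumplow} and \eqref{jumpup}, this gives
\eqref{state}.
\end{proof}

\subsection{A network for threshold games}

Each player gets one site and stores his value at the node $\xi_1e$. The node $0$ collects
the values of his predecessors. The basis function $\ell_0$, which is negative just after
$\xi_1$, then pushes the stored value in the opposite direction. To make the two nodes obey
different rules, we add to each rule a {\it mask}, a nonnegative function that vanishes only
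where the rule is meant to act.

\begin{proof}[Proof of Proposition \ref{reduction}]
Let $\eta=1/100$. By Lemma \ref{interp}(c) we can fix a negative power $\theta$ of $2$, with
$\xi_1+\theta<\xi_2$ and $0<\ell_1(\xi_1+\theta)<1$, such that
\[
\omega=-(1-\theta^2)\,\ell_0(\xi_1+\theta),\qquad
\chi=\frac4\omega\big(1-(1-\theta^2)\,\ell_1(\xi_1+\theta)\big)
\]
both lie in $(0,\eta]$. We shall then choose a small rational $a$, a large multiple $R$ of
$8$, and a small rational $\delta$, in this order. They depend only on $N$ and $M$. The
constants in $O(\delta)$ may depend on $N,M,\theta,a,R$, but not on $\delta$ or on the game.

The network has $L=4R$. Consider a $\delta$-state of it. After an integer translation along
$e$, its centre is $R+\varphi$ with $0\le\varphi<1$. We add $2R$ to all the $Y_k$. This
leaves the rules unchanged, and turns the first entry of the minimum in \eqref{state} into
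\[
\Psi(y)=2R-|y_1-R-\varphi| .
\]
Since $\varphi$ is not known in advance, the network contains one copy of the construction
below for each $\hat\varphi\in\delta\Z\cap[0,1]$. The copies share only site $0$. We study a
copy with $|\hat\varphi-\varphi|\le\delta$.

Irrational constants and shifts below stand for rational approximations within $\delta$. By
Lemma \ref{interp}(b) this changes the rules by $O(\delta)$. Let
\[
\Omega_j=\{y\in X:\ y_1\ge0,\ \|y\|\le j\}.
\]
If $y\in\Omega_j$ and $0\le s\le1$, the nodes of the mesh of $y+se$ lie in $\Omega_{j+2}$.
In particular, values with $y_1<0$ are never read.

We shall use combinations $(1-2^{-m})A+2^{-m}A'$, where $A$ is a shifted interpolant of a
site and $A'$ is a site. They are obtained from the chain $C_0=A'$,
$C_{l+1}=\frac12(A+C_l)$. Here $C_1,\dots,C_{m-1}$ are auxiliary sites with one rule each
and increasing levels, read with shift $0$.

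\medskip\noindent
{\it Step 1: the masks.}
We have $Y_0=\Psi+O(\delta)$ on $\Omega_{2R}$, and $\Psi\ge R-1$ on $\Omega_{R/2}$. All the
functions built in this step are at most $R/2+2$ there, so $\Psi$ plays no part in their
equations. We name each site after the function it equals up to $O(\delta)$.

The two sites with the single rules
\[
Y_0(y)-R+\hat\varphi\qquad\mbox{and}\qquad Y_0(y+(R+1)e)-2R+1-\hat\varphi
\]
give $y_1$ and $-y_1$ on $\Omega_{R/2}$. Averaging gives sites $0$ and $-y_1/2$. With
$\zeta=\xi_{M-1}$, a site with two rules gives
\[
F(y)=\min\big(y_1,\tfrac12(y_1+\zeta)\big).
\]
Fix a rational $s\in(\zeta,\frac12(1+\zeta))$. At a node with $y_1>0$ we have
$y_1+s>\xi_1+\zeta=1$. As $F$ is affine for $y_1\ge1$, it follows that
$\hat IF(y+se)=\frac12(y_1+s+\zeta)$. At a node with $y_1=0$,
\[
IF(y+se)=s-\tfrac12(1-\zeta)\,\ell_M(s),\qquad
0<\ell_M(s)=\prod_{j<M}\frac{s-\xi_j}{1-\xi_j}<\frac{s-\zeta}{1-\zeta},
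\]
where the last inequality is strict because $M\ge2$. This value lies in
$(\frac12(s+\zeta),s)$. It is therefore between $F(0)$ and $F(e)$, and is not truncated. So
for some $\rho\in(0,1)$, the site
\[
G(y)=\tfrac12\big[\hat IF(y+se)-y_1/2\big]-\tfrac14(s+\zeta)
\]
equals $\rho$ if $y_1=0$, and $0$ if $y_1>0$. Take a negative power $\varepsilon$ of $2$
with $(1-\varepsilon)\rho>\varepsilon\xi_1$, and put
\[
G_0(y)=y_1,\qquad G_1(y)=(1-\varepsilon)G(y)+\varepsilon(y_1-\xi_1).
\]
The three masks $G,G_0,G_1$ are realized up to $O(\delta)$ on $\Omega_{R/4}$. They are
nonnegative, and vanish exactly on $\{y_1>0\}$, $\{y_1=0\}$ and $\{y_1=\xi_1\}$
respectively. Let $\rho_0$ be their least positive value on $\Omega_1$, and fix
$0<a\le\theta^4\rho_0/10$.

\medskip\noindent
{\it Step 2: the players.}
The site of player $v$ has the four rules
\begin{align}
&G(y),\tag{R1}\\
&\tfrac12G_0(y)+\tfrac14\big[\hat IY_{v'}(y+\xi_1e)+\hat IY_{v''}(y+\xi_1e)\big]
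-\tfrac14(2+t_v)a,\tag{R2}\\
&\tfrac12G_0(y)+\tfrac12\hat IY_v(y+\xi_1e)-\tfrac12a,\tag{R3}\\
&\theta^2G_1(y)+(1-\theta^2)\hat IY_v(y+\theta e)-\omega a.\tag{R4}
\end{align}
Rule (R4) uses a chain starting from $G_1$, and (R2) uses one auxiliary site for the average
of the two interpolants. All players get the same level, above those of the masks and
chains. The auxiliary sites of (R2) get the next level. So the network has type $(D,4R)$,
with $D$ depending only on $M$ and $\theta$, and its size is linear in that of the game.

By (R1), $Y_v\le2$ on $\Omega_{R/4}$. Hence on $\Omega_{R/4-2}$ the entry $\Psi$ is inactive
at all these sites, and $Y_v$ equals the minimum of (R1)--(R4) up to $O(\delta)$.

Let $E_j=\max(0,-\min_v\min_{\Omega_j}Y_v)$. Each rule gives weight at least $\theta^2$ to
its mask, and has a constant term at least $-a$. For small $\delta$, the truncation
therefore gives
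\[
E_j\le(1-\theta^2)E_{j+2}+2a,\qquad j\le R/4-2 .
\]
Since $E_{R/4}\le Q=2^{D+10}R$, we can fix $R$ so large that
\[
E_4\le(1-\theta^2)^{R/8-2}\,2^{D+10}R+2a/\theta^2\le3a/\theta^2 .
\]
At a node of $\Omega_1$, a rule whose mask does not vanish is then at least
\[
\theta^2\rho_0-3a/\theta^2-a\ge\theta^2\rho_0/2 .
\]
On the other hand $Y_v\le O(\delta)$ on $\Omega_1$. This follows from (R1) if $y_1>0$, and
then from (R3) if $y_1=0$. So for small $\delta$, only rules whose mask vanishes can attain
the minimum on $\Omega_1$.

\medskip\noindent
{\it Step 3: the gate.}
Define
\[
x_v=1+Y_v(\xi_1e)/a,\qquad m_v=\min(x_{v'}+x_{v''}-t_v,\ 2x_v).
\]
Then $x_v\le1+O(\delta)$ and $m_v\le2+O(\delta)$. By Step 2, only (R1) acts at $\xi_je$ for
$j\ge2$, and only (R2) and (R3) act at $0$. Thus
\[
Y_v(\xi_je)=O(\delta)\quad(j\ge2),\qquad Y_v(0)=a\big(\tfrac14m_v-1\big)+O(\delta).
\]
The untruncated interpolant used by (R4) at $\xi_1e$ is therefore
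\[
IY_v((\xi_1+\theta)e)=a\,\ell_1(\xi_1+\theta)(x_v-1)
+a\,|\ell_0(\xi_1+\theta)|\big(1-\tfrac14m_v\big)+O(\delta).
\]
This is at least $Y_v(\xi_1e)-O(\delta)$, so the lower truncation changes it by $O(\delta)$
only. The upper truncation is at the level $O(\delta)$, because $Y_v\le O(\delta)$ on
$\Omega_1$ and $Y_v(e)=O(\delta)$. In particular (R4) is below (R1) at $\xi_1e$ for small
$\delta$, and we obtain
\[
x_v-1=\min\Big\{\big(1-\tfrac14\omega\chi\big)(x_v-1)-\tfrac14\omega m_v,\ -\omega\Big\}
+O(\delta).
\]
Subtract $x_v-1$, and multiply the first entry of the minimum by $4/\omega$. For small
$\delta$,
\begin{equation}\label{gate}
\big|\min\{\chi(1-x_v)-m_v,\ 1-x_v-\omega\}\big|\le\eta .
\end{equation}

The second entry in \eqref{gate} is at least $-\eta$, so $x_v\le1+\eta$. One of the entries
is at most $\eta$, so
\[
m_v\ge-2\eta\qquad\mbox{or}\qquad x_v\ge1-2\eta .
\]
In both cases $x_v\ge-\eta$, since $m_v\le2x_v$. The first entry is at least $-\eta$, which
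now gives $m_v\le3\eta$. By the definition of $m_v$,
\[
x_{v'}+x_{v''}>t_v+3\eta\ \Rightarrow\ x_v\le\tfrac32\eta,\qquad
x_{v'}+x_{v''}<t_v-2\eta\ \Rightarrow\ x_v\ge1-2\eta .
\]
Let $\tilde x_v$ be the projection on $[0,1]$ of $1+(Y_v(\xi_1e)-Y_v(e))/a$. For small
$\delta$ we have $|\tilde x_v-x_v|\le2\eta$, so $(\tilde x_v)$ is an equilibrium.

\medskip\noindent
{\it Step 4: decoding.}
Fix $\delta$ small enough for all of the above. Apply Proposition \ref{embed} to this
network, and put $\kappa_0=\nu\delta$. Let $U$ be a periodic rational
$\epsilon(\kappa_0h^{q-1})$ solution. Each $\tilde x_v$ depends only on a difference of two
values of $U$, so we need not know $H^*$. There are $O(1/h)$ possible integer translations
and at most $1+1/\delta$ copies. We compute $(\tilde x_v)$ for each choice and test it. At
least one choice gives an equilibrium, and the whole search takes polynomial time.
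\end{proof}

\begin{thebibliography}{DFHM22}

\bibitem[BC26]{BC26}
A.~Basti and F.~Camilli.
Convergence of nonmonotone schemes to viscosity solutions via local comparison.
arXiv:2611.29522, 2026.

\bibitem[BFF+15]{BFF15}
O.~Bokanowski, M.~Falcone, R.~Ferretti, L.~Gr\"une, D.~Kalise and H.~Zidani.
Value iteration convergence of $\epsilon$-monotone schemes for stationary Hamilton-Jacobi
equations.
{\em Discrete Contin. Dyn. Syst.}, 35(9):4041--4070, 2015.

\bibitem[BJ02]{BJ02}
G.~Barles and E.~R. Jakobsen.
On the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations.
{\em ESAIM Math. Model. Numer. Anal.}, 36(1):33--54, 2002.

\bibitem[BJ05]{BJ05}
G.~Barles and E.~R. Jakobsen.
Error bounds for monotone approximation schemes for Hamilton-Jacobi-Bellman equations.
{\em SIAM J. Numer. Anal.}, 43(2):540--558, 2005.

\bibitem[BJK16]{BJK16}
G.~R. Barrenechea, V.~John and P.~Knobloch.
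Analysis of algebraic flux correction schemes.
{\em SIAM J. Numer. Anal.}, 54(4):2427--2451, 2016.

\bibitem[BS91]{BS91}
G.~Barles and P.~E. Souganidis.
Convergence of approximation schemes for fully nonlinear second order equations.
{\em Asymptotic Anal.}, 4(3):271--283, 1991.

\bibitem[CF95]{CF95}
F.~Camilli and M.~Falcone.
An approximation scheme for the optimal control of diffusion processes.
{\em ESAIM Math. Model. Numer. Anal.}, 29(1):97--122, 1995.

\bibitem[DFHM22]{DFHM22}
A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos.
Pure-Circuit: strong inapproximability for PPAD.
In {\em Proc. 63rd IEEE FOCS}, 2022. arXiv:2209.15149.

\bibitem[DGP09]{DGP09}
C.~Daskalakis, P.~W. Goldberg and C.~H. Papadimitriou.
The complexity of computing a Nash equilibrium.
{\em SIAM J. Comput.}, 39(1):195--259, 2009.

\bibitem[DJ13]{DJ13}
K.~Debrabant and E.~R. Jakobsen.
Semi-Lagrangian schemes for linear and fully non-linear diffusion equations.
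{\em Math. Comp.}, 82(283):1433--1462, 2013.

\bibitem[EY10]{EY10}
K.~Etessami and M.~Yannakakis.
On the complexity of Nash equilibria and other fixed points.
{\em SIAM J. Comput.}, 39(6):2531--2597, 2010.

\bibitem[Pap94]{Pap94}
C.~H. Papadimitriou.
On the complexity of the parity argument and other inefficient proofs of existence.
{\em J. Comput. System Sci.}, 48(3):498--532, 1994.

\bibitem[PP21]{PP21}
C.~H. Papadimitriou and B.~Peng.
Public goods games in directed networks.
In {\em Proc. 22nd ACM Conference on Economics and Computation}, 2021. arXiv:2106.00718.

\bibitem[War16]{War16}
X.~Warin.
Some non-monotone schemes for time dependent Hamilton-Jacobi-Bellman equations in stochastic
control.
{\em J. Sci. Comput.}, 66(3):1122--1147, 2016.

\bibitem[War19]{War19}
X.~Warin.
Some non monotone schemes for Hamilton-Jacobi-Bellman equations.
{\em ESAIM Proc. Surveys}, 65:476--497, 2019. arXiv:1312.5052.

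\end{thebibliography}
\end{document}
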